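# Optimal Learning from Label Totals with Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Learning from Label Proportions (LLP) when each bag of $k$ examples reports the total of its labels and the labels are not capped. Assuming only a $q$-th moment for the labels and an $s$-th moment for the coefficients of the loss, we determine the sample complexity of learning a finite class, up to constant factors, for all $q$, $s$ and $k$. We do the same for fast rates with bounded coefficients. The familiar factor $k$ is no longer the price of aggregation: small bags can cost nothing, while for $q<2$ large bags cost $k^{2/q}$. The existing median-of-means tournament pays the larger factor $k^{q/(2q-2)}$. Our estimator is built on the characteristic function of the bag total. For bounded coefficients, a version without tuning is optimal for all $q$ at once.

## 1 Introduction

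In LLP, training examples come in *bags* of size $k$. The learner sees every feature vector, but only one aggregate of the labels per bag. In online advertising this aggregate is often a total, such as the purchases or the revenue generated by a set of clicks.

Applebaum et al. (2025) call this the *total* setting. They cap each label at $c-1$ and consider losses that are affine in the label. They reach regret $\beta$ over a finite class $\mathcal H$ with $O(c^2k\log(|\mathcal H|/\delta)/\beta^2)$ examples. A Median-of-Means (MoM) tournament allows the coefficients of the loss to be unbounded, provided they have second moments.

This protects the learner against large values of the quantities it observes individually. The labels, which it never observes individually, must be bounded. Yet counts and revenues can have heavy tails, and one large label dominates its bag without revealing which example it belongs to. We therefore ask: *what does aggregation cost once the cap is removed?*

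**Related work.** Random bags were analyzed by Busa-Fekete et al. (2023), Li et al. (2024), Busa-Fekete et al. (2025) and Applebaum et al. (2025). These papers assume bounded labels, for which the optimal dependence on $k$ is linear. The moment-matching approach of Ma et al. (2026) also concerns class labels. Zhang et al. (2020) and Javanmard et al. (2024) study regression from aggregate responses. We know of no minimax result for this problem under moment assumptions alone.

Without aggregation, MoM estimates a mean at the optimal rate under a moment of any order in $(1,2]$ (Bubeck et al., 2013; Devroye et al., 2016).

Our estimator combines several known ideas. Characteristic functions were applied to group totals by Linton and Whang (2002) and Meister (2007), for nonparametric estimation. Bahmani (2021) used them at low frequency for robust mean estimation. Dividing a bounded score by its average slope goes back to Huber (1964). The tournament follows Lugosi and Mendelson (2020) and Applebaum et al. (2025).

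**Contributions.** Theorems 3.2 and 3.3 give matching upper and lower bounds, for slow and fast rates, with no logarithmic gaps. For instance, take realizable regression with $\mathbb E y^q\le1$, where $1<q<2$ and $q'=q/(q-1)$. Omitting the factor $\log(|\mathcal H|/\delta)$, the sample complexity has three phases:

| Bag size | Sample complexity | Growth in $k$ |
|---|---|---|
| $k\le1/\beta$ | $\beta^{-q'}$ | none |
| $1/\beta\le k\le\beta^{-q'}$ | $k\,\beta^{1-q'}$ | linear |
| $k\ge\beta^{-q'}$ | $k^{2/q}/\beta$ | superlinear |

Theorem 3.5 gives a tuning-free guarantee for every integrable label distribution, in terms of the mean absolute deviation of a label total. Proposition 3.6 shows that the existing tournament misses the optimal rate by a polynomial factor.

## 2 Preliminaries and Notation

An example $(x,y)$ is drawn from an unknown distribution $\mathcal D$, with $y\ge0$ and $p=\mathbb Ey$. Our upper bounds allow real labels, and our lower bounds use integer labels. The loss has the form
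$$\ell(h(x),y)=f_1(h(x))+y\,f_2(h(x)).$$
Two examples are the Poisson log loss $h-y\log h$ and the square loss $h^2/2-yh$. In the latter we dropped $y^2/2$, which does not depend on $h$ and need not be integrable.

For a finite class $\mathcal H$, let $\mathcal L(h)=\mathbb E\,\ell(h(x),y)$, let $h^\star$ minimize $\mathcal L$ over $\mathcal H$, and set $\mathrm{Reg}(h)=\mathcal L(h)-\mathcal L(h^\star)$.

We write $\|\cdot\|_q$ for the $L^q$ norm and $q'$ for the conjugate exponent. Throughout, $1<q<\infty$, $1<s\le\infty$, and
$$r=\min\{q,2\},\qquad \kappa=1-\frac1q-\frac1s .$$
We use two conditions, each imposed for all $h\in\mathcal H$ and $i=1,2$.

- **(M)** $\|y\|_q\le1$ and $\|f_i(h(x))\|_s\le1$.
- **(F)** Condition (M) holds with $s=\infty$, $\mathbb E[y\mid x]\le1$, and $\mathbb E[(f_i(h(x))-f_i(h^\star(x)))^2]\le\Gamma\,\mathrm{Reg}(h)$ for a constant $\Gamma\ge2$.

Other moment bounds reduce to (M) by rescaling. In realizable problems, the last inequality in (F) follows from the lower half of the sandwich condition of Applebaum et al. (2025). For realizable square loss with predictions in $[0,1]$, it holds with $\Gamma=2$.

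Unless stated otherwise, constants depend only on $q,s,\Gamma$. The value of $C$ may change from line to line.

### 2.1 Our Learning from Label Totals problem

The learner receives $m$ independent bags $(x_1,\dots,x_k,T)$. The examples in a bag are i.i.d. from $\mathcal D$, and $T=y_1+\dots+y_k$. The sample size is $n=mk$, and the learner returns some $\widehat h\in\mathcal H$.

Under either condition, the *sample complexity* is the least $n$ with the following property. For every affine loss and every class with $|\mathcal H|\le2^d$, some learner achieves $\mathbb P(\mathrm{Reg}(\widehat h)\le\beta)\ge1-\delta$ for all $\mathcal D$ satisfying the condition.

## 3 Bag-level Estimators for Heavy-Tailed Labels

The only difficult part of a risk is a covariance $\mathrm{Cov}(f(x),y)$. Applebaum et al. (2025) estimate it by
$$\frac{T-kp}{k}\sum_{i=1}^k\bigl(f(x_i)-\mathbb Ef\bigr).\tag{1}$$
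We replace the linear function of $T$ by a bounded one. Let
$$\phi(t)=\mathbb Ee^{\mathrm ity},\qquad\Phi(t)=\phi(t)^k,\qquad v(t)=1-|\phi(t)|^2 .$$

The estimator uses $b$ *pilot* bags and $b$ further *pairs* of bags. Let $\widehat\Phi(t)$ be the average of $e^{\mathrm itT}$ over the pilot bags. Set $w(t)=1/\widehat\Phi(t)$ if $|\widehat\Phi(t)|\ge1/2$, and $w(t)=0$ otherwise. Given a *frequency* $t(x)>0$, define
$$G(x,u)=\frac{f(x)}{t(x)}\,w(t(x))\,e^{\mathrm it(x)u}.$$
For a pair of bags $(x_1,\dots,x_k,T)$ and $(\tilde x_1,\dots,\tilde x_k,\tilde T)$, let
$$U=\frac1{2k}\,\mathrm{Im}\sum_{i=1}^k\Bigl(G(x_i,T)-G(x_i,\tilde T)-G(\tilde x_i,T)+G(\tilde x_i,\tilde T)\Bigr).\tag{2}$$
Our estimate $\widehat C(f)$ is the average of $U$ over the $b$ pairs. As $t\to0$, $U$ tends to $(T-\tilde T)\sum_i(f(x_i)-f(\tilde x_i))/(2k)$, the two-bag form of (1).

Let $\xi=y-\tilde y$, where $\tilde y$ is a label independent of $(x,y)$. With $f=f(x)$ and $t=t(x)$, put
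$$\mathsf B=\mathbb E\bigl[|f\xi|\bigl(\min\{1,t^2\xi^2\}+v(t)\bigr)\bigr],\qquad\mathsf V=\mathbb E\Bigl[\frac{f^2v(t)}{t^2}\Bigr],\qquad\mathsf A=\mathbb E|f\xi|.$$
For i.i.d. copies $(x_i,\xi_i)$ of $(x,\xi)$, put $\Lambda_N=\frac1N\mathbb E\bigl(\sum_{i\le N}f(x_i)^2\xi_i^2\bigr)^{1/2}$. All proofs are in the appendices.

**Lemma 3.1.** *Let $f$, $y$ and $fy$ be integrable, and suppose $k\,v(t(x))\le1/2$ for all $x$. Then*
$$\mathbb E\bigl|\widehat C(f)-\mathrm{Cov}(f(x),y)\bigr|\le2\mathsf B+\frac{7\sqrt{\mathsf V}+10\mathsf A}{\sqrt b}+4\Lambda_{2bk}.$$

The bias $\mathsf B$ and the variance $\mathsf V$ resemble those of softly clipping a *single* label at level $1/t$. The other $k-1$ labels have been divided out by $w$. Their only remaining effect is the constraint $kv(t)\le1/2$, which prevents clipping below the typical spread of a total. The last term is an ordinary sampling error and decreases with the number of examples.

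### 3.1 The Tournament Algorithm

Let $\epsilon$ be a small constant multiple of $\beta$. We choose the frequency
$$t(x)=\min\Bigl\{(4k)^{-1/r},\ \bigl(\epsilon/|f(x)|\bigr)^{r'-1}\Bigr\}.\tag{3}$$
Thus the total is clipped *less* where the loss is steeper. Truncating the product $yf(x)$ at a fixed level would do the opposite.

> **Algorithm 1.**
> 1. Let $J$ be the least odd integer with $J\ge8\log(|\mathcal H|/\delta)$. Form $J$ disjoint groups, each with $b$ pilot bags and $b$ pairs.
> 2. For $h_1,h_2\in\mathcal H$, let $g_i(x)=f_i(h_1(x))-f_i(h_2(x))$. Set $f=g_2$ if $s\ge2$. If $s<2$, let $f$ be $g_2$ clipped to $[-B,B]$, where $B=\epsilon^{-1/(s\kappa)}$.
> 3. In each group compute $\widehat\Delta=\bar g_1+\widehat p\,\bar f+\widehat C(f)$. Here $\widehat p$ is the average of $T/k$ over the pilot bags, and bars denote averages over the $2bk$ paired examples.
> 4. Let $Q(h_1,h_2)$ be the median of the $J$ values of $\widehat\Delta$. Output a minimizer $\widehat h$ of $h\mapsto\max_{h'}Q(h,h')$.

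**Theorem 3.2.** *Let $\kappa>0$. There is $\beta_0>0$ such that, for all $k,d\ge1$, $\beta\le\beta_0$ and $\delta\le1/8$, the sample complexity under (M) is $\Theta\bigl((d+\log\frac1\delta)\,N_{\rm slow}(k,\beta)\bigr)$, where*
$$N_{\rm slow}(k,\beta)=\frac{k^{2/r}}{\beta^2}+\frac k{\beta^{\nu}}+\frac1{\beta^{1/\kappa}},\qquad\nu=\begin{cases}r'&\text{if }s\ge2,\\(1-2/q)/\kappa&\text{if }s<2.\end{cases}$$
*Algorithm 1 attains the upper bound, and the lower bound holds for the Poisson log loss. If $\kappa\le0$, the sample complexity is infinite for all small $\beta$.*

The first term comes from the spread of the bag total. The second comes from attributing rare events to the examples in a bag. The third comes from events absent from the sample, and is present even without aggregation.

The same algorithm achieves optimal fast rates.

**Theorem 3.3.** *For the same ranges of $k,d,\beta,\delta$, the sample complexity under (F) is $\Theta\bigl((d+\log\frac1\delta)\,N_{\rm fast}(k,\beta)\bigr)$, where*
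$$N_{\rm fast}(k,\beta)=\frac{k^{2/r}}\beta+\frac k{\beta^{q'-1}}+\frac1{\beta^{q'}}.$$
*Algorithm 1 attains the upper bound, and the lower bound holds for realizable square loss.*

**Example 3.4.** If $q=s=3$, then $N_{\rm slow}\asymp k/\beta^2+1/\beta^3$. Bags of size up to $1/\beta$ are then as good as individual labels. If $q=6/5$ and $s=\infty$, then $N_{\rm slow}\asymp k^{5/3}/\beta^2+k/\beta^6$. However heavy the tails, the exponent of $k$ stays below $2$.

### 3.2 A Version without Tuning

Rule (3) needs $q$, $\beta$ and the scale of the labels. When $f_1$ and $f_2$ are bounded, the data can supply the frequency.

Let $C_0$ be a large absolute integer constant. Add to each group two sets of $C_0\lceil b/k\rceil$ bags, and let $\tau$ be the absolute difference between the two grand totals. In that group use $f=g_2$ and the constant frequency $t=1/\tau$. If $\tau=0$, set $\widehat C(f)=0$. Given $m$ bags, we can take $b=\lfloor m/((3+2C_0)J)\rfloor$.

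Let $\mathsf M(N)=\mathbb E|y_1+\dots+y_N-Np|$.

**Theorem 3.5.** *Suppose $|f_1|,|f_2|\le1$, $\mathbb Ey<\infty$ and $b\ge1$. Let $K=\max\{k,b\}$. With probability at least $1-\delta$, this version of Algorithm 1 satisfies*
$$\mathrm{Reg}(\widehat h)\le C\Bigl(\frac{\mathsf M(K)}{\sqrt{Kb}}+\frac{1+p}{\sqrt{kb}}\Bigr),$$
*where $C$ is an absolute constant.*

Since $\mathsf M(K)\le2K^{1/r}\|y\|_r$, this attains the bound of Theorem 3.2 for $s=\infty$ and all $q$ simultaneously. Since $\mathsf M(K)\le\sqrt{K\,\mathrm{Var}(y)}$, it also replaces the factor $c^2$ in the leading term for capped labels by $\mathrm{Var}(y)$.

The theorem also shows when a cap helps. Let $q<2$ and $s=\infty$, and suppose each label is capped at $c=C\beta^{1-q'}$ *before* summation. Each risk changes by at most $c^{1-q}\le\beta/4$, and the capped labels have variance at most $c^{2-q}=O(\beta^{2-q'})$. Hence $O(k\beta^{-q'}\log(|\mathcal H|/\delta))$ examples suffice. Exact totals achieve the same order when $k\le\beta^{-q'}$. When $k\gg\beta^{-q'}$, Theorem 3.2 shows that no processing of exact totals can match the capped ones.

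### 3.3 Comparison with the Linear Estimator

The tournament of Applebaum et al. (2025) applies MoM to risk differences estimated through (1). It eliminates any hypothesis that loses a comparison by more than $\beta/2$. For two hypotheses and fixed $\delta$, it uses a fixed number of groups.

**Proposition 3.6.** *Fix $1<q<2$ and the number of groups. Let $k,m\to\infty$, with $\beta\le1/8$ and $mk=o(k^{q'/2}\beta^{-q'})$. There are problems with two hypotheses, satisfying (M) with $s=\infty$, on which that tournament, run with exact centering constants, has regret $2\beta$ with probability at least $1/2-o(1)$.*

For $q=6/5$ it therefore needs order $k^3/\beta^6$ examples, against the optimal $k^{5/3}/\beta^2+k/\beta^6$. Its exponent $q'/2$ diverges as $q\to1$.

## 4 Conclusions and Limitations

We have determined the cost of aggregating heavy-tailed labels. Depending on the tails and the target regret, the sample complexity is constant, linear or superlinear in the bag size.

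Our results concern finite classes, and the tournament enumerates pairs of hypotheses. The lower bounds are stated for learners that output a member of $\mathcal H$. The tuning-free guarantee covers only slow rates with bounded coefficients. We have not evaluated the estimator empirically.

## Appendix A. Proofs of the Upper Bounds

For i.i.d. real variables $u_i$ and $\rho\in[1,2]$, symmetrization and Jensen's inequality give
$$\mathbb E\Bigl|\frac1N\sum_{i\le N}u_i-\mathbb Eu\Bigr|\le\frac2N\,\mathbb E\Bigl(\sum_{i\le N}u_i^2\Bigr)^{1/2}\le2\|u\|_\rho\,N^{1/\rho-1}.\tag{4}$$

### A.1 Proof of Lemma 3.1

We may assume $\mathsf V<\infty$. Condition on the pilot bags, and let $a(x)=f(x)w(t(x))/t(x)$. Then $|a|\le2|f|/t$, so
$$\mathbb E\bigl[|a(x)|^2v(t(x))\bigr]\le V_0:=4\mathsf V.$$
We use two facts about each fixed frequency $t$ in the range of $t(\cdot)$. First,
$$|e^{\mathrm ity}-\phi(t)|\le t\,\mathbb E_{\tilde y}|\xi|.\tag{5}$$
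Second, if $Y$ is a sum of $j\le k$ independent labels, then
$$\mathbb E|e^{\mathrm itY}-\phi(t)^j|^2=1-(1-v(t))^j\le j\,v(t)\le1/2.\tag{6}$$

**Terms involving two bags.** Let $G_0(x,u)=a(x)\bigl(e^{\mathrm it(x)u}-\Phi(t(x))\bigr)$ and $\bar G(u)=\mathbb E_xG_0(x,u)$. Subtracting from $G$ a function of $x$ alone, or of $u$ alone, leaves (2) unchanged. So we replace $G$ by $G_0-\bar G$.

Given $\tilde T$, the variables $G_0(x_i,\tilde T)-\bar G(\tilde T)$ are independent and centered. By (6),
$$\Bigl\|\sum_i\bigl(G_0(x_i,\tilde T)-\bar G(\tilde T)\bigr)\Bigr\|_2\le k\sqrt{V_0}.\tag{7}$$

**Terms within one bag.** Let $t_i=t(x_i)$ and $R_i(t)=e^{\mathrm it(T-y_i)}-\phi(t)^{k-1}$. Then $G_0(x_i,T)=D_i+F_i$, where
$$D_i=a(x_i)\phi(t_i)^{k-1}\bigl(e^{\mathrm it_iy_i}-\phi(t_i)\bigr),\qquad F_i=a(x_i)e^{\mathrm it_iy_i}R_i(t_i).$$
Let $E_i$ denote integration over the $i$-th example. We have
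$$\sum_i\bigl(G_0(x_i,T)-\bar G(T)\bigr)=\sum_iD_i+\sum_i(I-E_i)F_i+\sum_i\bigl(E_iF_i-\bar G(T)\bigr).\tag{8}$$
The last two sums have mean zero.

We bound the middle sum by an argument familiar from algorithmic stability (e.g., Bousquet et al., 2020). The operators $I-E_i$ are commuting orthogonal projections. Hence, for $i\ne j$,
$$\bigl|\langle(I-E_i)F_i,(I-E_j)F_j\rangle\bigr|\le\|(I-E_j)F_i\|_2\,\|(I-E_i)F_j\|_2\le V_0.$$
The last step uses $(I-E_j)F_i=a(x_i)e^{\mathrm it_i(T-y_j)}\bigl(e^{\mathrm it_iy_j}-\phi(t_i)\bigr)$. Also $\|F_i\|_2^2\le kV_0$ by (6). So the middle sum has $L^2$ norm at most $k\sqrt{2V_0}$.

For the last sum in (8), use the identity
$$e^{\mathrm itT}-\Phi(t)=\bigl(e^{\mathrm ity_i}-\phi(t)\bigr)e^{\mathrm it(T-y_i)}+\phi(t)R_i(t).$$
With a fresh example $(x,y)$ and $t=t(x)$, it gives
$$E_iF_i-\bar G(T)=\mathbb E_{x,y}\bigl[a(x)(e^{\mathrm ity}-\phi(t))R_i(t)\bigr]-\mathbb E_x\bigl[a(x)(e^{\mathrm ity_i}-\phi(t))e^{\mathrm it(T-y_i)}\bigr].$$
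By Minkowski's inequality, (5) and (6), the first term has norm at most $2\mathsf A$. By Jensen's inequality, the second has norm at most $\sqrt{V_0}$.

Combining these bounds with (7), $U$ equals the average of $\mathrm{Im}\,D_i$ over its $2k$ examples plus a centered remainder. The remainder has norm at most
$$(2+\sqrt2)\sqrt{V_0}+2\mathsf A\le7\sqrt{\mathsf V}+2\mathsf A.$$
Averaging over the $b$ independent pairs divides this by $\sqrt b$.

**The diagonal terms.** The $D_i$ are i.i.d. copies of a variable $D$, and $|D|\le2|f|\,\mathbb E_{\tilde y}|\xi|$ by (5). By (4) and Jensen's inequality, the average of the $2bk$ values $\mathrm{Im}\,D_i$ has mean absolute deviation at most $4\Lambda_{2bk}$.

It remains to compare its conditional mean with the covariance. Write $D=w(t)\Phi(t)D^*$, where
$$D^*=\frac ft\Bigl(\frac{e^{\mathrm ity}}{\phi(t)}-1\Bigr).$$
By (6), $|\phi(t)|\ge|\Phi(t)|\ge1/\sqrt2$. Hence $\mathbb E|D^*|\le\sqrt2\,\mathsf A$. Checking the two cases in the definition of $w$ gives $|w\Phi-1|\le5|\widehat\Phi-\Phi|$. For each fixed $t$, $\mathbb E|\widehat\Phi(t)-\Phi(t)|\le b^{-1/2}$. Averaging now over the pilot bags as well,
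$$\mathbb E|D-D^*|\le8\mathsf A/\sqrt b.$$
Finally,
$$\mathbb E\,\mathrm{Im}\,D^*=\mathbb E\,\frac{f\sin(t\xi)}{t\,(1-v(t))},\qquad\mathrm{Cov}(f,y)=\mathbb E[f\xi].$$
For $0\le v\le1/2$ we have $\bigl|\frac{\sin u}{1-v}-u\bigr|\le2|u|(\min\{1,u^2\}+v)$. So these two quantities differ by at most $2\mathsf B$. Adding the four errors proves the lemma. ∎

### A.2 From one group to the tournament

Suppose that, for each $h$, a single group's estimate for the pair $(h,h^\star)$ satisfies
$$\mathbb P\Bigl(|\widehat\Delta-\mathrm{Reg}(h)|>\tfrac14\max\{\beta,\mathrm{Reg}(h)\}\Bigr)\le\tfrac14.\tag{9}$$
By Hoeffding's inequality and a union bound, all medians $Q(h,h^\star)$ have this accuracy with probability at least $1-|\mathcal H|e^{-J/8}\ge1-\delta$.

On this event $Q(h^\star,h)=-Q(h,h^\star)\le\beta/4$ for all $h$. The output rule then gives $Q(\widehat h,h^\star)\le\beta/4$. Any $h$ with regret above $\beta$ has $Q(h,h^\star)>3\beta/4$, so $\mathrm{Reg}(\widehat h)\le\beta$.

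It therefore suffices to prove (9). Since $\widehat p\ge0$ is independent of $\bar f$,
$$\begin{aligned}\mathbb E|\widehat\Delta-\mathrm{Reg}(h)|\le{}&\mathbb E|\bar g_1-\mathbb Eg_1|+p\,\mathbb E|\bar f-\mathbb Ef|+|\mathbb Ef|\,\mathbb E|\widehat p-p|\\&+\mathbb E|\widehat C(f)-\mathrm{Cov}(f,y)|+\mathbb E\bigl[y|g_2-f|\bigr].\end{aligned}\tag{10}$$

We also record the effect of rule (3) when $\|y\|_r\le1$. We have
$$v(t)\le\mathbb E|e^{\mathrm ity}-1|^2\le\mathbb E\min\{4,t^2y^2\}\le2t^r,$$
so Lemma 3.1 applies. Rule (3) gives $t\le1$ and $|f|t^{r-1}\le\epsilon$. Using $\min\{1,u^2\}\le|u|^{r-1}$ and $(r'-1)(2-r)=r'-2$, we obtain
$$\mathsf B\le C\epsilon,\qquad\mathsf V\le2\,\mathbb E[f^2t^{r-2}]\le C\bigl(k^{2/r-1}\mathbb Ef^2+\epsilon^{2-r'}\mathbb E|f|^{r'}\bigr).\tag{11}$$

### A.3 Upper bound in Theorem 3.2

Take $b=\lceil N_{\rm slow}(k,\epsilon)/k\rceil$. We show that (10) is at most $C\epsilon$.

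Let $1/\rho=\max\{1/2,\,1/q+1/s\}$. By Hölder's inequality, $g_1$, $f$, $y$ and $f\xi$ all have $L^\rho$ norm at most $4$. Since $bk\ge\max\{\epsilon^{-2},\epsilon^{-1/\kappa}\}$, inequality (4) bounds the first three terms of (10), and $\Lambda_{2bk}$, by $C\epsilon$. Also $\mathsf A/\sqrt b\le4\epsilon$.

If $s\ge2$, then $s\ge r'$ and the last term of (10) vanishes. By (11),
$$\mathsf V\le C(k^{2/r-1}+\epsilon^{2-r'})\le C\epsilon^2b.$$

If $s<2$, then $q>2$ and $r=2$. In this case
$$\mathsf V\le C\,\mathbb Ef^2\le CB^{2-s}=C\epsilon^{2-\nu}\le C\epsilon^2b.$$
By Hölder's and Markov's inequalities, the last term of (10) is at most $\|y\|_q\|g_2\|_s\,\mathbb P(|g_2|>B)^\kappa\le CB^{-s\kappa}=C\epsilon$.

In both cases Lemma 3.1 shows that (10) is at most $C\epsilon$. This is at most $\beta/16$ when $\epsilon/\beta$ is a small enough constant, and Markov's inequality gives (9). The sample size $3bkJ$ has the claimed order. ∎

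### A.4 Upper bound in Theorem 3.3

Take $b=\lceil N_{\rm fast}(k,\epsilon)/k\rceil$ and let $R=\max\{\beta,\mathrm{Reg}(h)\}$. Then
$$b\ge k^{2/r-1}/\epsilon,\qquad b\ge\epsilon^{1-r'},\qquad bk\ge\epsilon^{-q'}.$$
Under (F) we have $f=g_2$, $|g_i|\le2$, $\mathbb Eg_i^2\le\Gamma R$ and $\mathbb E[|\xi|\mid x]\le2$. Each contribution to (10) is at most $C\sqrt{\epsilon R}$:

- The first two terms are at most $\sqrt{\Gamma R/(bk)}$.
- The third is at most $C\sqrt R\,(bk)^{-1/r'}$ by (4), and $(bk)^{-1/r'}\le\sqrt\epsilon$.
- By (11), $\mathsf B\le C\epsilon$ and $\mathsf V\le CR(k^{2/r-1}+\epsilon^{2-r'})\le CR\epsilon b$.
- We have $\mathsf A\le2\,\mathbb E|f|\le C\sqrt R$ and $b\ge1/\epsilon$.
- Splitting $|\xi|$ at $M=\epsilon^{1-q'}$ gives
$$\Lambda_{2bk}\le2\,\mathbb E\bigl[|\xi|\mathbf 1_{|\xi|>M}\bigr]+\sqrt{\frac{M\,\mathbb E[f^2|\xi|]}{2bk}}\le C\epsilon+C\sqrt{\epsilon R}.$$

So (10) is at most $R/16$ when $\epsilon/\beta$ is a small enough constant, and (9) follows. ∎

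### A.5 Proof of Theorem 3.5

All constants in this proof are absolute. Let $\bar v(t)=\mathbb E\min\{1,t^2\xi^2\}$, with $\bar v(\infty)=\mathbb P(\xi\ne0)$. Then $v(t)=\mathbb E[1-\cos t\xi]\le2\bar v(t)$.

We use the following inequality of Esseen (1968); see also Petrov (1995, Chapter 2). There is an absolute constant $C_E$ such that a sum of $N$ i.i.d. labels lies in any given interval of length $\lambda>0$ with probability at most $C_E\bigl(N\bar v(1/\lambda)\bigr)^{-1/2}$.

**The frequency is admissible.** Each of the two totals defining $\tau$ contains between $C_0K$ and $2C_0K$ labels. We claim that, with probability at least $7/8$,
$$\bar v(1/\tau)\le\frac1{4K}\qquad\text{and}\qquad\tau\le64C_0\,\mathsf M(K).\tag{12}$$
The first inequality always holds if $\bar v(\infty)\le1/(4K)$. Otherwise, by continuity, choose $\lambda>0$ with $\bar v(1/\lambda)=1/(4K)$. The inequality can fail only if $\tau<\lambda$. Conditioning on one of the totals, this has probability at most $4C_E/\sqrt{C_0}\le1/16$ for large $C_0$.

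For the second inequality, $\mathsf M(N)/N$ is nonincreasing by Jensen's inequality. Hence $\mathbb E\tau\le4C_0\mathsf M(K)$, and Markov's inequality proves the claim.

**Bounding the error.** Condition on a value of $\tau$ satisfying (12), and let $t=1/\tau$. Put $\Omega=\mathbb E(\sum_{i\le K}\xi_i^2)^{1/2}$. The $\xi_i$ are symmetric, so the Cauchy–Schwarz and Khintchine inequalities give
$$\sqrt K\,\mathbb E|\xi|\le\Omega\le\sqrt3\,\mathbb E\Bigl|\sum_{i\le K}\xi_i\Bigr|\le4\,\mathsf M(K).$$
Let $\psi_i=\min\{1,t^2\xi_i^2\}$, read as $\mathbf 1_{\xi_i\ne0}$ if $\tau=0$. Pointwise,
$$\sum_i|\xi_i|\psi_i\le\Bigl(\sum_i\xi_i^2\Bigr)^{1/2}\Bigl(1+\sum_j\psi_j\Bigr).$$
By independence, Jensen's inequality and (12),
$$\Omega\ge\sum_{i\le K}\mathbb E\,\frac{|\xi_i|\psi_i}{2+\sum_{j\ne i}\psi_j}\ge\frac K3\,\mathbb E\bigl[|\xi_1|\psi_1\bigr].$$

If $\tau=0$, this gives $|\mathrm{Cov}(f,y)|\le2\,\mathbb E|\xi|\le6\Omega/K$. If $\tau>0$, then $v(t)\le1/(2K)$ and Lemma 3.1 applies with
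$$\mathsf B\le\frac{7\Omega}K,\qquad\mathsf V\le\frac{2\tau^2}K,\qquad\mathsf A\le\frac{2\Omega}{\sqrt K},\qquad\Lambda_{2bk}\le\frac{4\Omega}K.$$
The last bound follows by dividing the $2bk\ge K$ indices into $\lceil2bk/K\rceil$ blocks of size at most $K$. Since $K\ge b$, in both cases the covariance term of (10) is at most $C\,\mathsf M(K)/\sqrt{Kb}$.

The first two terms of (10) are at most $C(1+p)/\sqrt{bk}$. The third is at most $2\mathsf M(bk)/(bk)\le2\mathsf M(K)/K$, and the last vanishes.

Let $\beta$ be the bound in the theorem, with a large enough constant. Given (12), Markov's inequality shows that the error exceeds $\beta/4$ with probability at most $1/8$. This proves (9). ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Two families of distributions

Fix $a\in(0,1]$ and $g>0$. The feature space consists of a point $\bot$ of mass $1-a$ and the points $(l,\sigma)\in[d]\times\{\pm1\}$, each of mass $a/(2d)$. For $\omega\in\{\pm1\}^d$, let $u_\omega(x)=1$ if $x=(l,\omega_l)$ for some $l$, and $u_\omega(x)=0$ otherwise. In both families below, $\mathbb E_\omega[y\mid x]$ equals $g\,u_\omega(x)$ plus a constant independent of $\omega$.

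Write $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. We say that a family has *information* $\eta$ if the laws of one bag satisfy $H^2\le\eta/d$ whenever $\omega$ and $\omega'$ differ in one coordinate.

For such neighbors, $W=\sum_{i\le k}(u_\omega(x_i)-u_{\omega'}(x_i))$ is an integer with $\mathbb EW^2=ka/d$. The features have the same law under every $\omega$. So $H^2$ is the average, over the features, of the squared Hellinger distance between the conditional laws of $T$.

We use the standard bound $\mathbb E\,\mathrm{Poi}(\lambda)^q\le C(\lambda+\lambda^q)$. Let $c_0\le1/4$ be a small constant depending on $q$.

**Family I (a smooth total).** Assume $ga^{1/q}\le c_0$. Let $y\sim\mathrm{Poi}(g\,u_\omega(x)+\zeta)$, where $\zeta$ is an independent Gamma variable with shape $\gamma/k$ and scale $\theta$, and
$$(\gamma,\theta)=(3,\ c_0k^{1/q})\ \text{ if }q<2,\qquad(\gamma,\theta)=(3k,\ c_0)\ \text{ if }q\ge2.$$
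In both cases $\mathbb E\zeta\le3c_0$ and $\mathbb E\zeta^q\le Cc_0^q$. For $q<2$, the latter follows from $z^q\le z+z^2$ applied to $z=\zeta/\theta$. Hence $\mathbb Ey^q\le Cc_0\le1$.

Given the features, $T$ is Poisson with random mean $g\sum_iu_\omega(x_i)+Z$, where $Z$ is Gamma with shape $\gamma$ and scale $\theta$. The square root of the density of $Z$ is absolutely continuous on $\mathbb R$. Its Fisher information for location is
$$\mathcal I=\frac1{\theta^2(\gamma-2)}\le c_0^{-2}k^{-2/r}.$$
A shift by $gW$ therefore gives $H^2\le g^2W^2\mathcal I/8$, and Poisson sampling cannot increase $H^2$. Also, the two conditional laws coincide when $W=0$. So the family has information
$$\eta_{\rm I}=\min\bigl\{Cg^2a\,k^{1-2/r},\ ka\bigr\}.$$

**Family II (rare large labels).** Assume $g\le c_0$, and let $M=\lfloor(c_0/(ag))^{q'-1}\rfloor\ge1$. Let
$$y=M\cdot\mathrm{Poi}\bigl(g(u_\omega(x)+a)/M\bigr).$$
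The Poisson mean is at most $1$, so $\mathbb Ey^q\le CagM^{q-1}\le Cc_0\le1$.

Given the features, $T/M$ is Poisson. Its means $\lambda,\lambda'$ under two neighbors are at least $gka/M$ and differ by $g|W|/M$. For Poisson laws,
$$H^2\le\tfrac12\bigl(\sqrt\lambda-\sqrt{\lambda'}\bigr)^2\le\min\Bigl\{|\lambda-\lambda'|,\ \frac{(\lambda-\lambda')^2}{\min\{\lambda,\lambda'\}}\Bigr\}.$$
Since $\mathbb E|W|\le\mathbb EW^2$, averaging gives $H^2\le\frac g{Md}\min\{ka,1\}$. So the family has information
$$\eta_{\rm II}=Cg\,(ag)^{q'-1}\min\{1,ka\}.$$

### B.2 Lower bounds in Theorems 3.2 and 3.3

Suppose a family has information $\eta\le1/2$. Suppose also that there are hypotheses $h_\omega$ such that, under $\omega$,
$$\mathrm{Reg}(h_{\omega'})=8\beta\,\mathrm{Ham}(\omega,\omega')/d,\tag{13}$$
where $\mathrm{Ham}$ is the Hamming distance. A successful learner then has $\mathbb E\,\mathrm{Ham}/d\le1/8+\delta\le1/4$ under every $\omega$.

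Assouad's lemma (Tsybakov, 2009, Chapter 2) states that the largest of these expectations is at least $(1-\mathrm{TV})/2$. Here $\mathrm{TV}$ is the largest total variation distance between the laws of the data under two neighbors. Since $\mathrm{TV}\le\sqrt{2m\eta/d}$, we get $m\ge d/(8\eta)$.

For the same family with $d=1$, the learner must identify $\omega$. Le Cam's inequality gives
$$2\delta\ge1-\mathrm{TV}\ge\tfrac12(1-\eta)^{2m}\ge\tfrac12e^{-4m\eta}.$$
Together, these show that the sample complexity is at least a constant times $(d+\log\frac1\delta)\,k/\eta$.

**Slow rates.** Use the Poisson log loss with $h_\omega(x)=\exp(-a^{-1/s}u_{-\omega}(x))$. Then $0<f_1\le1$ and $\|f_2\|_s\le1$, so (M) holds. The mean of $f_1$ is the same for all hypotheses, and so is the mean of $f_2$. Hence $\mathrm{Reg}(h_{\omega'})=ga^{1-1/s}\,\mathrm{Ham}/(2d)$, and (13) reads $ga^{1-1/s}=16\beta$.

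**Fast rates.** Use the square loss with $h_\omega(x)=\mathbb E_\omega[y\mid x]$. If $g\le c_0$, these functions take values in $[0,1]$, so (F) holds. Here $\mathrm{Reg}(h_{\omega'})=ag^2\,\mathrm{Ham}/(2d)$, and (13) reads $ag^2=16\beta$.

For small $\beta$, the following choices are admissible and satisfy (13).

| Theorem | Family | $a$ | $g$ | $k/\eta$ is at least a constant times |
|---|---|---|---|---|
| 3.2 | I | $1$ | $16\beta$ | $k^{2/r}\beta^{-2}$ |
| 3.2 | II | $1$ | $16\beta$ | $k\beta^{-q'}$ |
| 3.2 | I | $(16\beta/c_0)^{1/\kappa}$ | $c_0a^{-1/q}$ | $\beta^{-1/\kappa}$, and also $k\beta^{-(1-2/q)/\kappa}$ if $q\ge2$ |
| 3.3 | I | $1$ | $4\sqrt\beta$ | $k^{2/r}\beta^{-1}$ |
| 3.3 | II | $16\beta/c_0^2$ | $c_0$ | $k\beta^{1-q'}+\beta^{-q'}$ |

For each theorem, use the row with the smallest $\eta$. Its first row shows that this value is at most $C\beta\le1/2$, as required. Every term of $N_{\rm slow}$ and $N_{\rm fast}$ appears in the table, so both lower bounds follow.

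If $\kappa\le0$, use Family I with $g=16\beta a^{1/s-1}$. It is admissible for every $a$, because $ga^{1/q}=16\beta a^{-\kappa}\le c_0$. Letting $a\to0$ gives $k/\eta\ge1/a\to\infty$. ∎

### B.3 Proof of Proposition 3.6

Let $b$ now denote the number of bags per group. Let $x$ be uniform on $\{\pm1\}$. Take the two Poisson-loss hypotheses $h_+,h_-$ of Appendix B.2, with $a=d=1$. For the pair $(h_-,h_+)$ we have $g_2(x)=x$ and $\mathbb Eg_1=\mathbb Eg_2=0$.

For a parameter $\lambda\le b/2$, let
$$y=\mathbf 1_{x=1}\,\mathrm{Ber}(4\beta)+M\cdot\mathrm{Poi}\Bigl(\frac\lambda{bk}\Bigr),\qquad M=\Bigl\lfloor\tfrac12\Bigl(\frac{bk}{2\lambda}\Bigr)^{1/q}\Bigr\rfloor,$$
with all draws independent. Each summand has $L^q$ norm at most $1/2$, so (M) holds. Moreover $\mathrm{Reg}(h_-)=\mathbb E[xy]=2\beta$.

Set
$$\sigma=\frac M{b\sqrt k}\asymp\lambda^{-1/q}\Bigl(\frac{k^{q'/2}}{bk}\Bigr)^{1/q'}=\lambda^{-1/q}\,\frac{(bk)^{1/q-1/2}}{\sqrt b}.$$
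By the assumption on $mk$, and since $q<2$, we can let $\lambda\to\infty$ so slowly that $\beta+b^{-1/2}=o(\sigma)$.

Each group mean of (1) splits into a Bernoulli part and a Poisson part. For binary labels, (1) is unbiased and has variance at most $\frac52\mathbb Ef^2$ (Applebaum et al., 2025, Lemma 3.1). So the Bernoulli part is $o(\sigma)$ in probability. The Poisson part is
$$Z=\frac M{bk}\sum_{j\le b}\Bigl(P_j-\frac\lambda b\Bigr)W_j,$$
where $P_j\sim\mathrm{Poi}(\lambda/b)$, each $W_j$ is a sum of $k$ random signs, and all these variables are independent.

The variable $Z$ is symmetric. With probability $1-e^{-\lambda}$, some $j$ has $P_j-\lambda/b\ge1/2$. Condition on everything except $W_j$ for the first such $j$. Each atom of $W_j$ has mass $O(k^{-1/2})$. So $Z$ lies in any given interval of length $\alpha\sigma$ with probability at most $e^{-\lambda}+C(\alpha+k^{-1/2})$.

The median of the Poisson parts is symmetric, and it equals one of them or the average of two. As the number of groups is fixed, it is below $-\alpha\sigma$ with probability $1/2-o(1)$ whenever $\alpha\to0$. Adding the Bernoulli parts moves the median by $o(\sigma)$ in probability.

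Letting $\alpha\to0$ slowly, the estimate of $\mathcal L(h_-)-\mathcal L(h_+)$ is below $-\beta/2$ with probability at least $1/2-o(1)$. The tournament then eliminates $h_+$ and returns $h_-$. ∎
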